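# Oracle Efficient Variable Selection in Panel Data Models with an Unknown Error Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kock (2013) proved oracle efficiency of the Bridge estimator in random and fixed effects panels when the error covariance structure is known, there are fewer covariates than observations, and the number of relevant covariates is fixed. We relax all three restrictions. There are $N$ independent individuals, $T$ periods and $p$ covariates, of which at most a known number $s$ are relevant. The $T\times T$ error covariance matrix is unknown and unrestricted. The conditions on the transformed design and on the penalty parallel Kock's, and allow $p>NT$ if the errors have enough moments.

If $T+s\log(pN)=o(N)$ and the errors satisfy a uniform integrability condition, a Feasible Bridge estimator selects the true model and is asymptotically equivalent to an oracle that knows both the model and the covariance matrix. If the errors are Gaussian and $s\log(pN)=o(N-T)$, a Determinant Bridge estimator selects the true model and has the oracle's limit law with $NT$ replaced by $(N-T)T$. This includes $T/N\to1$. In the worst case over covariance matrices no estimator improves on this normalization, and for $T>N$ consistent selection is impossible.

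*Key words:* Panel data, Bridge estimators, oracle property, feasible GLS, high dimensional models.

*JEL codes:* C13, C23.

## 1. Introduction

A researcher working with panel data rarely knows which of the candidate regressors matter, or how an individual's errors are correlated over time. An oracle who knew both would apply generalized least squares (GLS) to the relevant regressors. This paper asks how close one can get to that oracle.

Building on Huang et al. (2008), Kock (2013, Theorem 2) showed that the Bridge estimator matches the oracle if the covariance matrix is known up to scale. He requires $p<NT$ and, for the limit law, a fixed number of relevant variables. He also points out that his argument does not even give consistency when the covariance structure is unknown.

Later work has addressed these restrictions separately. Zhang and Zhang (2012) study global minimizers of concave penalized least squares in high dimensional cross sections. Belloni et al. (2016), Kock (2016) and Gao et al. (2025) develop Lasso methods for panels with many regressors and dependent errors, but do not aim at the efficiency of GLS under an unrestricted covariance matrix. Feasible GLS with such a matrix is classical for fixed $T$ and $p$ (Kiefer, 1980). Bai et al. (2021) let $T$ grow under weak dependence, with fixed $p$. The closest work is that of Jain and Tewari (2015) and Chen and Banerjee (2017), who estimate a sparse coefficient vector together with an unrestricted covariance matrix. They obtain error bounds comparable to those for known covariance, for sub-Gaussian designs and $N$ exceeding a large multiple of $T$. They do not give exact selection or a limit law.

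We establish three results. The first two assume a known bound $s$ on the number of relevant variables and the moment, design and penalty conditions of Sections 3 and 4. The eigenvalues of the error covariance matrix are not restricted.

1. If $T+s\log(pN)=o(N)$, the oracle property holds without knowledge of the covariance matrix and without Gaussian errors (Theorem 2).
2. If the errors are Gaussian and $s\log(pN)=o(N-T)$, one can still select the true model and attain the precision that the oracle would have with $N-T$ individuals (Theorem 3).
3. In the worst case over covariance matrices, every estimator loses these $T$ individuals to first order (Theorem 4 and Corollary 2). So the condition $T=o(N)$ in the first result is necessary, and the variance in the second is the smallest possible.

The second result is the most difficult. When $T/N\to1$, the sample covariance matrix is inconsistent and nearly singular, even if it is computed from the true errors. We therefore work directly with its determinant, for which we prove a negative and a positive moment inequality.

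Section 2 presents the model. Sections 3 and 4 treat the two estimators, Section 5 gives the lower bound and Section 6 concludes. Proofs are in Section 7.

## 2. Setup and assumptions

We start from

$$\tilde y_{it}=\tilde x_{it}'\beta_0+c_i+\tilde\epsilon_{it},\qquad i=1,\dots,N,\tag{2.1}$$

with i.i.d. individuals. Limits are taken as $N\to\infty$. All dimensions, parameters and distributions may depend on $N$.

**2.1. Fixed effects.** When $c_i$ may be related to the covariates, we remove it by taking first differences. In this case $T$ is the number of differenced periods and $\epsilon_i$ is the vector of differenced errors.

**2.2. Random effects.** When $c_i$ has conditional mean zero, we put $\epsilon_i=c_i\iota+\tilde\epsilon_i$, where $\iota$ is a vector of ones. The standard specification has covariance matrix $\sigma^2I_T+\sigma_c^2\iota\iota'$, but we do not impose it.

**2.3. The common model.** In both cases we assume that the resulting $T$-vectors satisfy

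$$Y_i=X_i\beta_0+\epsilon_i,\qquad E(\epsilon_i\mid X_i)=0,\qquad E(\epsilon_i\epsilon_i'\mid X_i)=\Omega,\tag{2.2}$$

where $\Omega$ is nonrandom, positive definite and unknown. Write $u_i=\Omega^{-1/2}\epsilon_i$.

Let $\beta_0=(\beta_{10}',0')'\in\mathbb R^p$ have support $K=\{1,\dots,k\}$, and put $b_N=\min_{j\in K}|\beta_{0j}|$. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. We are given $s$ with $1\le k\le s\le p$, and we set

$$d=s\log(pN).$$

Let $W_i$ consist of the first $k$ columns of $X_i$. Define

$$\Sigma=\frac1{NT}\sum_{i=1}^NX_i'\Omega^{-1}X_i,$$

and let $\Sigma_1$ be its upper left $k\times k$ block. The oracle estimator is $\beta_1^*=(NT\Sigma_1)^{-1}\sum_iW_i'\Omega^{-1}Y_i$. For nonrandom $\alpha=\alpha_N\in\mathbb R^k\setminus\{0\}$ put $v_N^2=\alpha'\Sigma_1^{-1}\alpha$, so that $\alpha'\beta_1^*$ has conditional variance $v_N^2/(NT)$.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The exponent $0<\gamma<1$ is fixed.

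## 3. The Feasible Bridge estimator

We estimate $\Omega$ from a vanishing fraction of the sample, a device due to Bickel (1982). Let

$$N_0=\lceil\sqrt{(T+d)N}\rceil,\qquad r=\lceil N_0^{2/3}(T+d)^{1/3}\rceil .$$

For $w\in\mathbb R^T$, let $Q(w,\beta)$ be $N_0^{-1}$ times the sum of the $N_0-r$ smallest among $(w'(Y_i-X_i\beta))^2$, $i\le N_0$. Let $Q(w)$ be the infimum of $Q(w,\beta)$ over $s$-sparse $\beta$. Choose a positive definite $\hat\Omega$ that minimizes

$$\sup_{w\ne0}\big|\log\big(w'\hat\Omega w/Q(w)\big)\big|$$

to within $1/N$, with $\hat\Omega=I_T$ if this criterion is always infinite. Estimating a covariance matrix through robust estimates of its one dimensional marginals is a known idea; see Depersin (2020) and Oliveira and Rico (2022). Minimizing over $\beta$ separately in each direction removes the need for a preliminary estimate of $\beta_0$.

With $I=\{N_0+1,\dots,N\}$, the *Feasible Bridge estimator* $\hat\beta$ is any minimizer over $s$-sparse $\beta$ of

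$$\sum_{i\in I}(Y_i-X_i\beta)'\hat\Omega^{-1}(Y_i-X_i\beta)+\lambda_N\sum_{j=1}^p|\beta_j|^\gamma .\tag{3.1}$$

Define $\Sigma^I$ and $\Sigma_1^I$ like $\Sigma$ and $\Sigma_1$, but summing only over $i\in I$. Let $\rho_N$ be the smaller of $1$ and the minimum of $h'\Sigma^Ih$ over $2s$-sparse unit vectors $h$. In this section $n=NT$. We assume the following.

**(A1)** One of the following holds for a constant $C$ and all $w\in\mathbb R^T$.

- (a) For a fixed $q\ge2$, $E(|w'u_1|^q\mid X_1)\le C\|w\|^q$ and $p^{-1}\sum_j\Sigma_{jj}^{q/2}=O_p(1)$. In this case $\xi_N=p^{1/q}$.
- (b) $E(\exp(w'u_1)\mid X_1)\le\exp(C\|w\|^2)$ and $\max_j\Sigma_{jj}=O_p(1)$. In this case $\xi_N=\sqrt{\log(ep)}$.

**(A2)** For constants $0<\tau_1\le\tau_2<\infty$, the eigenvalues of $\Sigma_1^I$ and $\Sigma_1$ lie in $[\tau_1,\tau_2]$ with probability tending to one.

**(A3)** $\lambda_Nb_N^{\gamma-1}(k/n)^{1/2}\to0$.

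**(A4)** $\lambda_Nn^{-\gamma/2}(\rho_N/\xi_N)^{2-\gamma}\to\infty$ in probability.

**(A5)** The family $\{(w'u_1)^2:\|w\|=1,\ N\ge1\}$ is uniformly integrable.

As in Kock (2013), the design conditions concern the GLS-transformed covariates. For $q=2$, $s=p$ and $I=\{1,\dots,N\}$, his assumptions (A1)–(A5) imply our (A1)–(A4). Our (A5) is automatic under (A1)(b), under (A1)(a) with $q>2$, and whenever $T$ and the error distribution are fixed.

If $\rho_N$ and $b_N$ are bounded away from zero, a penalty satisfying (A3) and (A4) exists as soon as $k\xi_N^{4-2\gamma}=o(n^{1-\gamma})$. Hence $k$ may diverge, and $p$ may exceed $NT$ under (A1)(b) or for large $q$.

The first theorem needs no assumption on the covariates.

**Theorem 1.** *If $T+d=o(N)$ and (A5) holds, then $\|\Omega^{-1/2}\hat\Omega\Omega^{-1/2}-I_T\|\to0$ in probability.*

**Theorem 2.** *Let $T+d=o(N)$ and let (A1)–(A5) hold.*

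*(i) With probability tending to one, $\hat\beta$ has support $K$.*

*(ii) $(NT)^{1/2}v_N^{-1}\alpha'(\hat\beta_1-\beta_1^*)\to0$ in probability.*

*(iii) Suppose that (A1) holds with (b) or with $q>2$, and that $\max_i\|W_i'\Omega^{-1}W_i\|=o_p(NT)$. Then*

$$(NT)^{1/2}v_N^{-1}\alpha'(\hat\beta_1-\beta_{10})\xrightarrow{d}N(0,1).$$

By (ii), the conclusion of (iii) also holds under any other conditions that give this limit for the oracle, such as Kock's for fixed $k$. Kock's assumptions force $p=o((NT)^{(1-\gamma)/(2-\gamma)})$. When $T=o(N)$, all such $p$ are covered by the choice $s=p$, for which the sparsity constraint is void.

If more is known about $\Omega$, the restriction on $T$ disappears.

**Corollary 1.** *Under (A1)–(A4), the conclusions of Theorem 2 hold for arbitrary $T$ in each of the following cases.*

*(i) $\Omega$ is known, and one takes $\hat\Omega=\Omega$ and $N_0=0$.*

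*(ii) $\Omega=\sigma^2I_T+\sigma_c^2\iota\iota'$ with $T\ge2$ and unknown variance components, $d=o(N)$, (A5) holds, and $N_0$ and $\hat\Omega$ are chosen as in the proof.*

Part (i) contains Theorem 2 of Kock (2013). Part (ii) dispenses with his assumption that the variance components are known.

## 4. The Determinant Bridge estimator

When $T$ is comparable to $N$, we replace the residual sum of squares by the determinant of the residual cross product matrix,

$$S(\beta)=\det\sum_{i=1}^N(Y_i-X_i\beta)(Y_i-X_i\beta)'.$$

Let $S_*$ be the infimum of $S(\beta)$ over $s$-sparse $\beta$. The *Determinant Bridge estimator* $\tilde\beta$ is any minimizer over $s$-sparse $\beta$ of

$$(N-T)\frac{S(\beta)}{S_*}+\lambda_N\sum_{j=1}^p|\beta_j|^\gamma,\tag{4.1}$$

with $\tilde\beta=0$ if $S_*=0$. For $T=1$ this is the Bridge objective with an estimated error variance. The estimator is unchanged if all $(Y_i,X_i)$ are premultiplied by the same nonsingular matrix.

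Concentrating $\Omega$ out of the Gaussian likelihood gives the loss $\log S(\beta)$; see Rothman et al. (2010) for penalized likelihoods of this kind. We use $S(\beta)$ itself because the logarithm grows more slowly than the Bridge penalty.

The sample is not split. In this section (A1)–(A4) are read with

$$I=\{1,\dots,N\},\qquad n=(N-T)T .$$

**Theorem 3.** *Suppose that $\epsilon_i\mid X_i\sim N(0,\Omega)$, that $T<N$, and that*

$$s\log(pN)=o(N-T).$$

*Let (A1)(b) and (A2)–(A4) hold, and let $(N-T)\rho_N\ge1$ with probability tending to one.*

*(i) With probability tending to one, $\tilde\beta$ has support $K$.*

*(ii) The estimator of the nonzero coefficients satisfies*

$$\big((N-T)T\big)^{1/2}v_N^{-1}\alpha'(\tilde\beta_1-\beta_{10})\xrightarrow{d}N(0,1).$$

*(iii) Let $\hat\Sigma_1$ be $(2n)^{-1}$ times the Hessian of the first term of (4.1) at $\tilde\beta$, taken with respect to the selected coefficients. Then $\|\hat\Sigma_1-\Sigma_1\|\to0$ in probability.*

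The asymptotic variance is $N/(N-T)$ times that of the oracle, whatever $\Omega$ is. The estimator is oracle efficient if $T/N\to0$, and it loses the factor $1/(1-c)$ if $T/N\to c<1$. For bounded $s$ and polynomially growing $p$, the dimension condition only asks that $(N-T)/\log N\to\infty$. Part (iii) provides standard errors.

## 5. A lower bound

We now show that the factor $N/(N-T)$ cannot be avoided. The proof reduces the problem to a regression in which $T-1$ periods act as nuisance covariates. This is the mechanism behind covariance adjustment in growth curve models (Rao, 1967).

Let $x_i'$ be the first row of $X_i$, let $\Psi=E(x_1x_1')$, and let $e_1$ denote a first unit vector. Let $\mathsf Z$ be standard normal.

**Theorem 4.** *Fix $N$, $T$, $p$ and any distribution of the covariates with finite second moments. Let $\beta,h\in\mathbb R^p$, $J\ge2$ and $\kappa>0$. For every rule $\hat\jmath$ with values in $\{1,\dots,J\}$, there are $j\le J$ and a positive definite $\Omega$ with $\|T^{-1}\Omega^{-1}-e_1e_1'\|\le\kappa$ such that, when $\beta_0=\beta+jh$ and $\epsilon_i\mid X_i\sim N(0,\Omega)$,*

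$$P(\hat\jmath=j)\le P\Big(|\mathsf Z|\le\tfrac12\sqrt{(N-T+1)_+\,T\,h'\Psi h}\Big)+\frac1J+\kappa .$$

For small $\kappa$, the matrix $\Sigma$ is close to $N^{-1}\sum_ix_ix_i'$. The bound is therefore not caused by a degenerate transformed design.

To make this explicit, fix sequences $T,p,k,s$ with $d=o(N)$. Call a sequence of models *regular* if the covariates are independent standard normal, the errors are conditionally Gaussian, the nonzero coefficients lie in $[1,2]$, and $h'\Sigma h\to1$ in probability uniformly over $2s$-sparse unit vectors.

**Corollary 2.** *(i) Let $T\le N$. Suppose that an estimator $\check\beta$ and numbers $r_N$ satisfy $r_N^{1/2}e_1'(\check\beta-\beta_0)\xrightarrow{d}N(0,1)$ along every regular sequence. Then*

$$\limsup_{N\to\infty}\frac{r_N}{(N-T+1)T}\le1 .$$

*(ii) Let $T>N$. Every rule for deciding between two given values of a coefficient, such as zero and a nonzero value, has error probability at least $1/2$ in the worst case over the two values and over $\Omega$.*

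Along regular sequences the oracle has $r_N=NT$, so matching it requires $T/N\to0$. The Determinant Bridge estimator attains the bound in (i) whenever $d=o(N-T)$ and $\lambda_N$ satisfies (A3) and (A4).

## 6. Conclusions

Under the stated sparsity, moment, design and penalty conditions, the oracle property of the Bridge estimator does not require a known error covariance matrix as long as $T=o(N)$. In longer panels with Gaussian errors and $s\log(pN)=o(N-T)$, selection remains consistent, and the worst case cost of not knowing the covariance matrix is the loss of $T$ individuals.

We have not treated non-Gaussian errors with $T$ comparable to $N$, or the range $0\le N-T=O(s\log(pN))$, where we have only the lower bound. As in Kock (2013), the theorems concern global minimizers. We make no claim about the cost of computing these or $\hat\Omega$.

## 7. Appendix

Below, $c$ and $C$ are positive constants that may change from line to line, and $N$ is large. We use the scaled quantities

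$$\theta=\sqrt n\,\beta,\qquad\theta_0=\sqrt n\,\beta_0,\qquad\Lambda=\lambda_Nn^{-\gamma/2}.$$

The penalty then equals $\Lambda\sum_j|\theta_j|^\gamma$. Since $t^\gamma\ge\min(t,1)$ for $t\ge0$,

$$|x|^\gamma-|x+y|^\gamma\le|x|^{\gamma-1}|y|\qquad(x\ne0).\tag{7.1}$$

**Lemma 1.** *Let $f$ be twice continuously differentiable, and let $\hat\theta$ minimize $f(\theta)+\Lambda\sum_j|\theta_j|^\gamma$ over $s$-sparse $\theta$. Let $\theta^o$ have support $K$, and put $J=K\cup\operatorname{supp}\hat\theta$. Let $\tau>0$ and $0<\rho,\eta\le1\le\zeta$. Suppose that:*

*(a) On the segment from $\theta^o$ to $\hat\theta$, the $J\times J$ block of the Hessian of $f$ has eigenvalues at least $\rho$ and diagonal entries at most $\zeta^2$, and the $K\times K$ block has eigenvalues at least $\tau$.*

*(b) $\partial_jf(\theta^o)=0$ for $j\in K$, and $|\partial_jf(\theta^o)|\le\zeta$ for $j\notin K$.*

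*(c) $\Lambda\sqrt k\max_{j\in K}|\theta_j^o|^{\gamma-1}\le\eta$ and $\gamma\Lambda>(4\zeta/\rho)^{2-\gamma}$.*

*Then $\hat\theta$ has support $K$ and $\|\hat\theta-\theta^o\|\le2\eta/\tau$.*

*Proof.* Put $h=\hat\theta-\theta^o$. Treating $t\ge4\zeta/\rho$ and $t<4\zeta/\rho$ separately shows that $\zeta t\le\rho t^2/4+\Lambda t^\gamma$ for $t\ge0$. Minimality and (7.1) therefore give

$$0\ge\frac\rho2\|h\|^2+\sum_{j\notin K}\big(\Lambda|h_j|^\gamma-\zeta|h_j|\big)-\eta\|h\|\ge\frac\rho4\|h\|^2-\eta\|h\| .$$

Thus $\|h\|\le4/\rho$. For $j\in K$, (c) gives $|\theta_j^o|\ge\Lambda^{1/(1-\gamma)}\ge(4/\rho)^2$, so $|\hat\theta_j|\ge|\theta_j^o|/2$. Hence $J$ is the support of $\hat\theta$, and

$$\partial_jf(\hat\theta)=-\gamma\Lambda|\hat\theta_j|^{\gamma-1}\operatorname{sign}(\hat\theta_j),\qquad j\in J.$$

Let $\mathcal H$ be the average of the $J\times J$ Hessian block over the segment, so that $(\mathcal Hh)_j=\partial_jf(\hat\theta)-\partial_jf(\theta^o)$. The part of $\mathcal Hh$ indexed by $K$ has norm at most $2\eta$. For $j\in J\setminus K$ we have $\gamma\Lambda|h_j|^{\gamma-1}>4\zeta/\rho$. So $(\mathcal Hh)_j$ has sign opposite to $h_j$ and modulus greater than $3\zeta/\rho$. It follows that

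$$h'\mathcal Hh\le2\eta\|h\|\le8/\rho .$$

By Cauchy–Schwarz, $|(\mathcal Hh)_j|\le\zeta\sqrt{8/\rho}<3\zeta/\rho$ for all $j\in J$. Therefore $J=K$, and $\tau\|h\|^2\le2\eta\|h\|$. □

We use the lemma in the following form.

**Lemma 2.** *Let (A1)–(A4) hold, and let $f$ be a random loss with $\hat\theta$ and $J$ as in Lemma 1. Suppose that, with probability tending to one, $\theta^o$ vanishes outside $K$, $\partial_jf(\theta^o)=0$ for $j\in K$, and the $J\times J$ Hessian block lies between $\Sigma^I_{JJ}$ and $3\Sigma^I_{JJ}$ on the segment from $\theta^o$ to $\hat\theta$. Suppose also that*

$$\|\theta^o-\theta_0\|=O_p(\sqrt k),\qquad\max_j|\partial_jf(\theta^o)|=O_p(\xi_N).$$

*Then $P(\operatorname{supp}\hat\theta=K)\to1$ and $\|\hat\theta-\theta^o\|=o_p(1)$.*

*Proof.* By (A3), $\eta_N=\Lambda\sqrt k(\sqrt n\,b_N)^{\gamma-1}\to0$. By (A4), $\Lambda\to\infty$. So eventually $\sqrt n\,b_N\ge\Lambda\sqrt k$, and $\min_{j\in K}|\theta_j^o|\ge\sqrt n\,b_N/2$ with probability tending to one. By (A1), $\max_j\Sigma_{jj}^{1/2}=O_p(\xi_N)$. Apply Lemma 1 with $\eta=2\eta_N$, $\rho=\rho_N$, $\tau=\tau_1$ and some $\zeta=O_p(\xi_N)$. The last condition in (c) follows from (A4). □

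*Proof of Theorem 1.* Put $d_1=T+d$ and $\delta=r/N_0$. Then $N_0/d_1\to\infty$ and $\delta\to0$. Let

$$F_{w,\beta}(t)=P\big((w'(Y_1-X_1\beta))^2>t\big),$$

and let $\hat F_{w,\beta}(t)$ be the corresponding frequency among the first $N_0$ individuals.

Any $M\ge l$ polynomials of degree at most four in $l$ real variables have at most $(32eM/l)^l$ sign vectors (Warren, 1968; Goldberg and Jerrum, 1995). For a fixed support of $\beta$, the events above involve $l=T+s+1\le d_1$ parameters. As $w$, $t$ and the $s$-sparse vector $\beta$ vary, they therefore pick out at most $\mathcal S=p^s(32eN_0/d_1)^{d_1}$ subsets of any $N_0$ points. The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) gives

$$P\big(\sup|\hat F-F|>\delta\big)\le8\mathcal S\exp(-N_0\delta^2/32)\to0,$$

because $N_0\delta^2\ge d_1(N_0/d_1)^{1/3}$.

Work on the complementary event and normalize $w'\Omega w=1$. Write $z=w'\epsilon_1$ and $g=w'X_1(\beta-\beta_0)$. Since $Q(w,\beta)=\int_0^\infty(\hat F_{w,\beta}(t)-\delta)_+\,dt$, we have $Q(w,\beta_0)\le1$ and, for every $M\ge6$,

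$$Q(w,\beta)\ge E\min\{(z-g)^2,M^2\}-2\delta M^2 .$$

Condition on $X_1$. If $|g|>M/2$, then $(z-g)^2\ge M^2/16$ whenever $|z|\le M/4$. By Chebyshev's inequality the conditional mean of the minimum is then at least $M^2/16-1\ge1$. If $|g|\le M/2$, then $|z-g|>M$ implies $|z|>M/2$ and $(z-g)^2\le4z^2$. Moreover $E((z-g)^2\mid X_1)\ge1$. Combining the two cases,

$$1\ge Q(w)\ge1-4E\big(z^2\mathbf 1\{|z|>M/2\}\big)-2\delta M^2 .$$

Take $M=\delta^{-1/4}$. By (A5), $Q(w)/(w'\Omega w)\to1$ uniformly in $w\ne0$. The criterion defining $\hat\Omega$ is thus $o(1)$ at $\Omega$, and hence at $\hat\Omega$. So $w'\hat\Omega w/(w'\Omega w)\to1$ uniformly. □

*Proof of Theorem 2.* Let $V=\Omega^{1/2}\hat\Omega^{-1}\Omega^{1/2}$. Stack $n^{-1/2}\Omega^{-1/2}X_i$ and $u_i$, $i\in I$, into $\mathbf Z$ and $\mathbf u$. Let $\mathbf Z_1$ be the first $k$ columns of $\mathbf Z$, and let $\mathbf V$ be block diagonal with blocks $V$. The loss in (3.1) is

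$$f(\theta)=\|\mathbf V^{1/2}(\mathbf u-\mathbf Z(\theta-\theta_0))\|^2 .$$

Condition on all covariates and on the first $N_0$ individuals. By Theorem 1 we may assume that $\|V-I_T\|\le1/2$ and that the bounds in (A2) hold. The Hessian of $f$ then lies between $\Sigma^I$ and $3\Sigma^I$.

Let $\theta^o$ minimize $f$ among vectors vanishing outside $K$. Then

$$\theta_1^o-\theta_{10}=(\mathbf Z_1'\mathbf V\mathbf Z_1)^{-1}\mathbf Z_1'\mathbf V\mathbf u,$$

whose squared norm has conditional mean $O(k)$.

Let $\Pi$ be the projection on the columns of $\mathbf V^{1/2}\mathbf Z_1$, and let $\mathbf z_j$ be column $j$ of $\mathbf Z$. Then

$$\partial_jf(\theta^o)=-2\mathbf z_j'\mathbf V^{1/2}(\mathrm{Id}-\Pi)\mathbf V^{1/2}\mathbf u=a_j'\mathbf u,\qquad\|a_j\|\le3\Sigma_{jj}^{1/2},$$

with $a_j$ fixed under the conditioning. Under (A1)(a), the Marcinkiewicz–Zygmund and Minkowski inequalities bound the conditional $q$th moment of $a_j'\mathbf u$ by $C\Sigma_{jj}^{q/2}$. Under (A1)(b), $a_j'\mathbf u$ is conditionally sub-Gaussian with variance proxy $C\Sigma_{jj}$. In both cases a union bound gives $\max_j|a_j'\mathbf u|=O_p(\xi_N)$. Lemma 2 now yields (i) and $\|\hat\theta-\theta^o\|=o_p(1)$.

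Since $v_N\ge\|\alpha\|/\sqrt{\tau_2}$, it remains for (ii) to compare $\theta_1^o$ with $\theta_1^*=\sqrt n\beta_1^*$. Let $\theta_1^I$ be defined like $\theta_1^o$ with $V=I_T$. Then $\alpha'(\theta_1^o-\theta_1^I)=a'\mathbf u$ with $a$ conditionally fixed and $\|a\|\le C\|V-I_T\|\|\alpha\|$. This term is $o_p(v_N)$.

Now condition on the covariates only, and put $B=\Sigma_1-\Sigma_1^I$. By the Gauss–Markov theorem, $\alpha'(\theta_1^I-\theta_1^*)$ has mean zero and variance

$$\alpha'\big((\Sigma_1^I)^{-1}-\Sigma_1^{-1}\big)\alpha\le(\tau_2/\tau_1)\,\alpha'\Sigma_1^{-1}B\Sigma_1^{-1}\alpha .$$

The individuals are exchangeable. Hence $\alpha'\Sigma_1^{-1}B\Sigma_1^{-1}\alpha/v_N^2$, set to zero when $\Sigma_1$ is singular, has mean at most $N_0/N\to0$. This proves (ii).

Finally, $v_N^{-1}\alpha'(\theta_1^*-\theta_{10})=\sum_iw_i'u_i$, where the $w_i$ depend only on the covariates and $\sum_i\|w_i\|^2=1$. Under the conditions of (iii), $\max_i\|w_i\|=o_p(1)$, and Lyapunov's theorem applies conditionally. □

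*Proof of Corollary 1.* The preceding proof uses $T+d=o(N)$ and (A5) only to obtain $N_0=o(N)$ and the conclusion of Theorem 1. This gives (i).

For (ii), apply the construction of Section 3, including the choice of $N_0$, to the two period panel with responses $T^{-1/2}\iota'Y_i$ and $(y_{i1}-y_{i2})/\sqrt2$. Its error variances are $\sigma^2+T\sigma_c^2$ and $\sigma^2$. Theorem 1 gives ratio consistent estimates $\hat\omega_1$ and $\hat\omega_2$ of them. Take $\hat\Omega=\hat\omega_1\iota\iota'/T+\hat\omega_2(I_T-\iota\iota'/T)$. □

We turn to the Determinant Bridge estimator. From now on $m=N-T$. A *frame* is a real matrix with orthonormal columns, and $H_0$ is the $N\times T$ frame $(I_T,0)'$. The next lemma controls the determinant far from the truth.

**Lemma 3.** *Let $H$ be a uniformly distributed $N\times T$ frame and let $M$ be a real $N\times T$ matrix. For integers $1\le r\le m-2$,*

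$$E\det\big((H-M)'(H-M)\big)^{-r/2}\le\Big(1+\frac{m-r-1}N\|M\|_F^2\Big)^{-r/2}.$$

*Proof.* Let $V$ be an independent uniform $N\times r$ frame. An $r\times T$ corner of a uniform orthogonal $N\times N$ matrix has the bounded continuous density

$$\varphi(B)=\varphi(0)\det(I_r-BB')^{(m-r-1)/2}\,\mathbf 1\{\|B\|<1\}$$

(Eaton, 1989, Chapter 7). Put $R=H-M$. Consider the probability that $V'R$ lies in a ball around zero, divided by the volume of the ball, as the radius shrinks.

Given $H$, the polar decomposition of $R$ shows that this ratio tends to $\varphi(0)\det(R'R)^{-r/2}$, which is infinite if $R$ is rank deficient. Given $V$, the ratio is bounded by $\varphi(0)$ and tends to $\varphi(V'M)$. By Fatou's lemma,

$$E\det(R'R)^{-r/2}\le E\frac{\varphi(V'M)}{\varphi(0)}\le E\exp\Big(-\frac{m-r-1}2\|V'M\|_F^2\Big).$$

By the singular value decomposition, $\|V'M\|_F^2$ is $\|M\|_F^2$ times a convex combination of $\mathrm{Beta}(r/2,(N-r)/2)$ variables. Such a variable, multiplied by an independent $\chi_N^2/N$, is distributed as $\chi_r^2/N$. Two applications of Jensen's inequality bound the last expectation by

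$$E\exp\Big(-\frac{m-r-1}{2N}\|M\|_F^2\,\chi_r^2\Big),$$

which equals the asserted bound. □

Near the truth we need derivatives of the determinant. We obtain them from upper bounds at complex arguments. A prime denotes the transpose and a star the conjugate transpose.

**Lemma 4.** *Let $\Gamma$ be $N\times T$ with independent standard complex Gaussian entries. Let $R=H_0+\Gamma\nu$, where $\nu$ is a complex $T\times T$ matrix with $\|\nu\|_F^2\le1/(8m)$. Then $\|\det(R^*R)\|_{L^m}\le2$.*

*Proof.* By unitary invariance we may take $\nu=\operatorname{diag}(\nu_t)$ with $\nu_t\ge0$. Write $\nu_S=\prod_{t\in S}\nu_t$. Split $R$ into its top block $B=I_T+\Gamma_1\nu$ and its bottom block $\Gamma_2\nu$. Let $\kappa_t$ be the singular values of $\nu B^{-1}$.

Given $\Gamma_1$, unitary invariance and Hadamard's inequality bound $\det(R^*R)$ by $\det(B^*B)\prod_t(1+\kappa_t^2g_t)$, where the $g_t$ are independent $\mathrm{Gamma}(m,1)$ variables. Since $\|g_t\|_{L^m}\le2m$, the conditional $L^m$ norm of $\det(R^*R)$ is at most

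$$\det(B^*B+2m\nu^2)=\sum_{S\subseteq\{1,\dots,T\}}(2m)^{|S|}\nu_S^2\det(B_{S^c}^*B_{S^c}).$$

Here $B_{S^c}$ contains the columns of $B$ outside $S$.

By Cauchy–Binet, the last determinant is a sum of terms $|f(\Gamma_1)|^2$, where each $f$ is affine in every entry of $\Gamma_1$. For such $f$, Gaussian hypercontractivity (Nelson, 1973) gives $\|f(\Gamma_1)\|_{L^{2m}}\le\|f(\sqrt{2m}\,\Gamma_1)\|_{L^2}$.

To compute the second moments, expand the exterior product of the columns according to the set $S'$ of columns that contribute their Gaussian part. The terms are orthogonal in $L^2$. The term for $S'$ involves the Gram determinant of $|S'|$ Gaussian vectors in dimension $|S|+|S'|$, whose mean is $(|S|+|S'|)!/|S|!$. Hence

$$\|\det(B_{S^c}^*B_{S^c})\|_{L^m}\le\sum_{S'\subseteq S^c}(2m)^{|S'|}\nu_{S'}^2\,(|S|+|S'|)! .$$

Grouping the terms by $S''=S\cup S'$ gives

$$\|\det(R^*R)\|_{L^m}\le\sum_{S''}|S''|!\,(4m)^{|S''|}\nu_{S''}^2\le\sum_{j\ge0}(4m\|\nu\|_F^2)^j\le2 .\qquad\square$$

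We shall use the following inequality. If $O$ is uniform on $SO(N)$, $f$ is Lipschitz and $q\ge2$, then

$$\|f(O)-Ef(O)\|_{L^q}\le C\sqrt{q/N}\,\big\||\nabla f(O)|\big\|_{L^q},\tag{7.2}$$

where $|\nabla f|$ is the length of the gradient in the Frobenius metric. It follows from the logarithmic Sobolev inequality on $SO(N)$ (Meckes, 2019, Chapter 5) by the moment estimates of Aida and Stroock (1994).

For an $N\times N$ matrix $O$ and a complex $N\times T$ matrix $A$, define the polynomial

$$\pi(A)=\pi(A;O)=\det(R'R),\qquad R=H_0-\sqrt{N/m}\,OA .$$

For $O\in SO(N)$ it depends on $O$ only through the frame $H=O'H_0$, since $R$ may be replaced by $H-\sqrt{N/m}\,A$. The symbol $\nabla$ always refers to $O$.

**Lemma 5.** *Let $O$ be uniform on $SO(N)$, let $\|A\|_F\le1/40$ and let $2\le q\le m$. Then*

$$|E\pi(A)|\le8,\qquad\big\||\nabla\pi(A)|\big\|_{L^m}\le C\sqrt{N/m},\qquad\|\pi(A)-E\pi(A)\|_{L^q}\le C\sqrt{q/m}.$$

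*Proof.* We bound the Euclidean gradient, which dominates the gradient along $SO(N)$. Changing the sign of the last row of $O$ affects neither $\pi$ nor $|\nabla\pi|$, so we may take $O$ uniform on the whole orthogonal group. We transfer Lemma 4 by coupling $O$ with a Gaussian matrix, in the spirit of Ellis et al. (2024).

Write $\Gamma=OP$ for the polar decomposition of a real standard Gaussian $N\times N$ matrix, so that $P$ is independent of $O$. By invariance under signed permutations, the matrix of $j\times j$ minors of $P$ has mean $\omega_j$ times the identity. Maclaurin's and Jensen's inequalities give

$$\omega_j\ge E(\det P)^{j/N}\ge\exp\Big(\frac j{2N}\sum_{l=1}^NE\log\chi_l^2\Big)\ge(\sqrt N/4)^j,$$

where we used $E\log\chi_l^2\ge\log(l/4)$.

Let $\Xi$ be an independent copy of $\Gamma$, and fix a complex $w$ with $|w|\le1$. Let $F(O,\Xi)$ be the vector of $T\times T$ minors of

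$$H_0-\sqrt{N/m}\,(O+wN^{-1/2}\Xi)A .$$

Write $F=\sum_jF_j$, with $F_j$ homogeneous of degree $j$ in $O$. Then $F_j$ is linear in the $j\times j$ minors of $O$ and affine in each entry of $\Xi$. Form $\tilde\Gamma$ and $\tilde\Xi$ by adding independent standard Gaussian imaginary parts to $\Gamma$ and $\Xi$. By Cauchy–Binet,

$$E\big(F_j(\tilde\Gamma,\tilde\Xi)\mid O,\Xi\big)=\omega_jF_j(O,\Xi).$$

For $|z|=8/\sqrt N$, the variable $\|F(z\tilde\Gamma,\tilde\Xi)\|^2$ is distributed as the determinant in Lemma 4, with $\|\nu\|_F^2\le130\|A\|_F^2/m\le1/(8m)$. Jensen's inequality and Cauchy's formula in $z$ yield

$$\|F_j(O,\Xi)\|_{L^{2m}}\le\omega_j^{-1}(\sqrt N/8)^j\sqrt2\le2^{-j}\sqrt2 .$$

Sum over $j$. Since $|\pi(A;O+wN^{-1/2}\Xi)|\le\|F(O,\Xi)\|^2$ by Cauchy–Binet,

$$\|\pi(A;O+wN^{-1/2}\Xi)\|_{L^m}\le8\qquad(|w|\le1).$$

Taking $w=0$ gives the first claim. Cauchy's formula in $w$ gives $\|\langle\nabla\pi(A),\Xi\rangle\|_{L^m}\le8\sqrt N$. Given $O$, the real and imaginary parts of this inner product are Gaussian, so its conditional $L^m$ norm is at least $c\sqrt m\,|\nabla\pi(A)|$. This proves the second claim. The third follows from (7.2). □

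*Proof of Theorem 3.* We condition on the covariates. The probability bounds in Steps 1 to 4 are uniform in them.

*Step 1: Reduction to $\pi$.* Let $U$ be the $N\times T$ matrix with rows $u_i'$, and put $G=U'U$. The frame $H=UG^{-1/2}$ is uniform and independent of $G$. As $T<N$, we may write $H=O'H_0$ with $O$ uniform on $SO(N)$ and independent of $G$.

For $h=\theta-\theta_0$, let $D(h)$ have rows $n^{-1/2}(\Omega^{-1/2}X_ih)'$. Define

$$\mathcal Ah=\sqrt{m/N}\,D(h)G^{-1/2},\qquad x(h)^2=\|D(h)\|_F^2/N=h'\Sigma h/m .$$

Then

$$\frac{S(\beta)}{S(\beta_0)}=\frac{\det\big((U-D(h))'(U-D(h))\big)}{\det G}=\pi(\mathcal Ah).$$

The matrices $D(h)$ with $h$ $2s$-sparse form a union $\mathcal D$ of at most $p^{2s}$ subspaces of dimension at most $2s$. If $\|D\|_F=1$, then $m\|DG^{-1/2}\|_F^2$ is a convex combination of variables distributed as $m/\chi_{m+1}^2$. Its $L^d$ distance from $1$ is therefore at most $C\sqrt{d/m}$. The unit spheres of the subspaces have $1/4$-nets with at most $e^{Cd}$ points in total, and a quadratic form is bounded on a sphere by twice its maximal modulus on such a net. Hence, uniformly over $2s$-sparse $h$,

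$$m\|\mathcal Ah\|_F^2=(1+o_p(1))\,h'\Sigma h .\tag{7.3}$$

Let $\mathcal G$ be the event, determined by $G$, that the factor in (7.3) always lies in $[1/2,2]$.

*Step 2: Far from the truth.* We claim that for each $x_0\in(0,1)$ there is $c_0>0$ such that, with probability tending to one,

$$\pi(\mathcal Ah)\ge1+c_0x(h)\quad\text{for all $2s$-sparse $h$ with }x(h)\ge x_0 .\tag{7.4}$$

For $l\ge0$, take a net of mesh $2^{-l}N^{-3}$ within the set of $D\in\mathcal D$ for which $x=\|D\|_F/\sqrt N$ lies in $[2^lx_0,2^{l+1}x_0]$. It can be chosen with at most $e^{Cd(l+1)}$ points. Fix a net point $D$ and put $R=U-D$.

Apply Lemma 3 given $G$, with $r=\lfloor m/3\rfloor$ and $M=DG^{-1/2}$. On $\mathcal G$ we have $(m-r-1)\|M\|_F^2/N\ge x^2/4$. By Markov's inequality,

$$P\Big(\mathcal G,\ \frac{\det(R'R)}{\det G}\le(1+x^2/4)^{1/2}\Big)\le(1+x^2/4)^{-r/4}\le e^{-cm(l+1)},$$

where $c$ depends on $x_0$.

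Each diagonal entry of $(R'R)^{-1}$ is the reciprocal of a variable that is noncentral $\chi_{m+1}^2$ given the other columns. So $\|\operatorname{tr}(R'R)^{-1}\|_{L^{m/4}}\le CT/m\le N$. The smallest singular value of $R$ therefore satisfies

$$P\big(\sigma_{\min}(R)\le2^{-l}/N\big)\le(4^{-l}/N)^{m/4}.$$

Since $d=o(m)$, the sum of these probabilities over all net points and all $l$ tends to zero. Outside the exceptional events, moving from a net point by at most the mesh reduces no singular value by more than the fraction $N^{-2}$. The determinant is then at least $1-2/N$ times its value at the net point. This proves (7.4).

*Step 3: Near the truth.* Condition also on $G$. The matrices $\mathcal Ah$ with $h$ $2s$-sparse again form a union of at most $p^{2s}$ subspaces of dimension at most $2s$. Let $\mathcal B$ be the union of the closed balls of radius $1/80$ in their complexifications. Put

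$$\Delta=\sup_{\mathcal B}|\pi-E\pi|,\qquad L=\sup_{\mathcal B}|\nabla\pi|,\qquad\delta=(d/m)^{1/4}.$$

If $f$ is holomorphic and possibly vector valued, $|f|^q$ is subharmonic. Its supremum over one of the balls is thus at most $4^{2s}$ times its average over the ball of twice the radius. As $(4p)^{2s}\le e^{2d}$, Lemma 5 gives

$$\|\Delta\|_{L^d}\le C\delta^2,\qquad\|L\|_{L^m}\le C\sqrt{N/m}.\tag{7.5}$$

In particular $P(\Delta\le\delta)\to1$.

Replacing $H$ by $-H$ turns $\pi(A)$ into $\pi(-A)$, so $E\pi$ is even. For real $A$, put $M=\sqrt{N/m}\,A$ and $B=H'M$. The linear term of $\pi$ is $-2\operatorname{tr}B$, and its quadratic term is

$$\|M\|_F^2+2(\operatorname{tr}B)^2-\operatorname{tr}B^2-\operatorname{tr}B'B .$$

The latter has mean $(N+2-1-T)\|M\|_F^2/N=(1+1/m)\|A\|_F^2$.

Let $\partial$ denote differentiation in $A$ within any one of the subspaces. Let $A$ and $a$ be real elements of that subspace with $\|A\|_F\le1/160$ and $\|a\|_F=1$. Apply Cauchy's estimates to $E\pi$, $\pi-E\pi$ and $\nabla\pi$. On $\{\Delta<3\delta\}$ they give

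$$\|\partial\pi(0)\|\le C\delta,\qquad\|\partial^2\pi(A)-2\,\mathrm{Id}\|\le C(\delta+\|A\|_F),\tag{7.6}$$

$$|\nabla\partial\pi(A)[a]|\le CL,\qquad|\nabla\partial\pi(A)[a]-\nabla\partial\pi(0)[a]|\le CL\|A\|_F .\tag{7.7}$$

*Step 4: The minimizer on the true support.* Let $\mathcal L=\{\mathcal Ah:\operatorname{supp}h\subseteq K\}$. Let $g\in\mathcal L$ be the projection of $\sqrt{N/m}\,H$ on $\mathcal L$. Then the gradient of $\pi|_{\mathcal L}$ at zero is $-2g$, and $E\|g\|_F^2\le k/m$.

On $\{\Delta<3\delta\}$, (7.6) makes $\pi$ strongly convex on a ball of small fixed radius in $\mathcal L$. It has a unique minimizer $A^o$ there, which is interior and satisfies

$$\|A^o\|_F\le C\|g\|_F\le C\delta,\qquad\|A^o-g\|_F\le C\delta^2 .$$

By the implicit function theorem $A^o$ is smooth in $O$. Its derivative in a unit direction is $-(\partial^2\pi(A^o))^{-1}$ applied to the corresponding derivative of $\partial\pi$ at $A^o$, all within $\mathcal L$. By (7.6) and (7.7), this derivative has norm at most $CL$, and that of $A^o-g$ has norm at most $C\delta L$.

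Fix a unit vector $a\in\mathcal L$. For $j\notin K$, let $a_j$ be the normalized image under $\mathcal A$ of the $j$th unit vector, or zero if that image vanishes. Define

$$\phi_0=\langle a,A^o-g\rangle/\delta,\qquad\phi_j=\partial\pi(A^o)[a_j].$$

By the preceding bounds, (7.6) and (7.7), each of these functions satisfies $|\phi|\le C\delta$ and $|\nabla\phi|\le CL$ on $\{\Delta<3\delta\}$. Each is odd in $H$, while $\Delta$ is even.

Let $\chi=\min\{1,(2-\Delta/\delta)_+\}$. Then $|\nabla\chi|\le L/\delta$ almost everywhere. So $\chi\phi$, extended by zero, is Lipschitz, has mean zero and satisfies $|\nabla(\chi\phi)|\le CL$. By (7.2) and (7.5), $\|\chi\phi\|_{L^q}\le C\sqrt{q/m}$ for $2\le q\le m$. Take $q=2$ for $\phi_0$ and $q=2\log(ep)$ for the others. Since $P(\chi=1)\to1$,

$$\sqrt m\langle a,A^o\rangle=\sqrt N\langle a,H\rangle+O_p(\delta),\qquad\sqrt m\max_{j\notin K}|\phi_j|=O_p(\xi_N).\tag{7.8}$$

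*Step 5: Conclusion.* The loss in (4.1) is

$$f(\theta)=m\,\pi(\mathcal A(\theta-\theta_0))/\pi_*,\qquad\pi_*=S_*/S(\beta_0)\le1 .$$

By (7.3), (7.4) and (7.6), for every small $x_0$ we have $\pi_*\ge1-Cx_0$ with probability tending to one. So $\pi_*\to1$ in probability. When $\pi_*>0$ the objective is continuous and coercive, and a minimizer exists.

Let $\theta$ be $s$-sparse with $x=x(\theta-\theta_0)\ge x_0$, and let $\eta_N\to0$ be as in the proof of Lemma 2. Since $m\rho_N\ge1$, we have $\|\theta-\theta_0\|\le x\sqrt{m/\rho_N}\le mx$. By (7.1) and (7.4), the objective at $\theta$ exceeds its value at $\theta_0$ by at least $mx(c_0-\eta_N)>0$. Hence $\tilde\theta=\sqrt n\tilde\beta$ satisfies $\|\mathcal A(\tilde\theta-\theta_0)\|_F=o_p(1)$.

Define $\theta^o$, vanishing outside $K$, by $\mathcal A(\theta^o-\theta_0)=A^o$. By (7.3) and (A2),

$$\|\theta^o-\theta_0\|\le C\sqrt m\,\|g\|_F=O_p(\sqrt k).$$

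We have $\partial_jf(\theta^o)=0$ for $j\in K$. By (7.3), (7.8) and (A1)(b), $\max_j|\partial_jf(\theta^o)|=O_p(\xi_N)$. By (7.3) and (7.6), on the segment from $\theta^o$ to $\tilde\theta$ the $J\times J$ Hessian block of $f$ lies between $(2-o_p(1))\Sigma_{JJ}$ and $(2+o_p(1))\Sigma_{JJ}$. Lemma 2 gives (i) and $\|\tilde\theta-\theta^o\|=o_p(1)$. The Hessian bound then gives (iii).

For (ii), let $\bar\Sigma_1$ be the matrix of the quadratic form $m\|\mathcal Ah\|_F^2$ on vectors supported in $K$. Put $\bar v^2=\alpha'\bar\Sigma_1^{-1}\alpha$, so that $\bar v/v_N\to1$ in probability by (7.3). Let $h_\alpha$ be $\bar\Sigma_1^{-1}\alpha$ padded with zeros. Then $a=\sqrt m\,\mathcal Ah_\alpha/\bar v$ is a unit vector in $\mathcal L$ that does not depend on $H$. By (7.8),

$$\alpha'(\theta_1^o-\theta_{10})/\bar v=\sqrt m\langle a,A^o\rangle=\sqrt N\langle a,H\rangle+o_p(1).$$

A linear function of a uniform orthogonal $N\times N$ matrix, normalized to have variance one, is within $2\sqrt3/(N-1)$ of $N(0,1)$ in total variation (Meckes, 2008). This proves (ii). □

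*Proof of Theorem 4.* A subscript $-1$ denotes deletion of the first period. For $\vartheta\in\mathbb R^{T-1}$ and $\eta>0$, let $\Omega=(B'B)^{-1}$ with

$$B=\begin{pmatrix}\sqrt T&-\eta\vartheta'\\0&\eta I_{T-1}\end{pmatrix}.$$

Then $z_i=B\epsilon_i$ is standard normal. For given $\eta$, observing $Y_i$ is equivalent to observing

$$\bar y_i=\sqrt T\,y_{i1}=\sqrt T\,x_i'\beta_0+\vartheta'z_{i,-1}+z_{i1},\qquad g_i=\eta Y_{i,-1}=\eta X_{i,-1}\beta_0+z_{i,-1}.$$

As $\eta\to0$, we have $T^{-1}\Omega^{-1}\to e_1e_1'$, and the law of $(X_i,\bar y_i,g_i)_{i\le N}$ converges in total variation to its value at $\eta=0$. Both limits are uniform over bounded $\vartheta$ and over the $J$ hypotheses.

Consider the model with $\eta=0$, and give $\vartheta$ the prior $N(0,t^2I_{T-1})$. Let $\mathbf x$ and $\mathbf g$ have rows $x_i'$ and $g_i'$. Given $\mathbf g$ and the covariates, $\bar y$ is normal with mean $\sqrt T\mathbf x(\beta+jh)$ and covariance matrix $I_N+t^2\mathbf g\mathbf g'$. The $J$ means are equally spaced on a line, with squared Mahalanobis spacing

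$$\Delta_t^2=T\,h'\mathbf x'(I_N+t^2\mathbf g\mathbf g')^{-1}\mathbf xh .$$

The nearest mean rule maximizes the average probability of success over $j$. Its conditional average success probability is

$$J^{-1}\big\{1+(J-1)P(|\mathsf Z|\le\Delta_t/2\mid\Delta_t)\big\}.$$

This is concave in $\Delta_t^2$. So every rule has average success probability at most $J^{-1}+P\big(|\mathsf Z|\le\frac12(E\Delta_t^2)^{1/2}\big)$.

As $t\to\infty$, the matrix $(I_N+t^2\mathbf g\mathbf g')^{-1}$ decreases to the projection on a uniformly distributed subspace of dimension $(N-T+1)_+$, independent of $\mathbf x$. Hence

$$E\Delta_t^2\to(N-T+1)_+\,T\,h'\Psi h .$$

Choose $t$ large, then restrict the prior to a large ball, and finally choose $\eta$ small. Each step adds at most $\kappa/3$ to the bound, and the last also ensures the stated condition on $\Omega$. Some pair $(j,\vartheta)$ has success probability no greater than the average. □

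*Proof of Corollary 2.* (i) Put $n_1=(N-T+1)T$, and note that $n_1\ge N$. Apply Theorem 4 with $\beta$ equal to one on $K$ and zero elsewhere, $h=2n_1^{-1/2}e_1$, fixed $J$ and $\kappa=1/(NTp)$. Let $\hat\jmath$ select the hypothesis whose first coefficient is closest to $e_1'\check\beta$.

For the resulting sequence of models,

$$E\Big\|\Sigma-N^{-1}\sum_ix_ix_i'\Big\|\le\kappa Tp\to0 .$$

Since $d=o(N)$, the net argument of Step 1 shows that the $2s$-sparse eigenvalues of $N^{-1}\sum_ix_ix_i'$ tend to one. So the sequence is regular. Moreover,

$$P\big(\sqrt{n_1}\,|e_1'(\check\beta-\beta_0)|<1\big)\le P(\hat\jmath=j)\le P(|\mathsf Z|\le1)+J^{-1}+\kappa .$$

If $r_N/n_1\ge c^2>1$ along a subsequence, the left side has lower limit at least $P(|\mathsf Z|<c)$ along it. This is a contradiction for large $J$.

(ii) Take $J=2$ in Theorem 4 and let $\kappa\to0$. □
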